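\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\Di}{\Delta_\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Mutual Entropy-Production Can Reverse Its Sign After a Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual entropy-production (MEP) of a stationary bipartite Markov network has a simple non-negative rate at short times. We determine how long it can take to reach its long-time rate. We construct networks with at most $n$ states per component, whose correlations decay in a time polynomial in $n$. Their MEP per unit time stays close to the total entropy production rate $\sigma$ up to time $2^{2^{cn}}$, and yet converges to a value close to $-\sigma$. These networks have forbidden states and transitions. At fixed accuracy, their nonzero rates differ by a factor $\mathcal{O}(\ln n)$. The time scale is optimal up to the constant $c$: in every connected network with two-way transitions and nonzero rates between $1/\mathrm{poly}(n)$ and $1$, the MEP per unit time converges to any fixed accuracy within a time $2^{2^{\mathcal{O}(n)}}$. The construction also shows that the sign of the long-time rate is PSPACE-hard to decide, even when that rate is known to be close to $\sigma$ or to $-\sigma$.
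\end{abstract}

\maketitle

\section{Introduction}

In stochastic thermodynamics, the dissipation of a stationary Markov process equals the relative entropy between its trajectories and their time reversals \cite{Seifert,Gaspard}. When only a part of the system is observed, the same relative entropy gives a lower bound on the dissipation. Many methods of thermodynamic inference rest on this fact \cite{Roldan,Martinez,Harunari,Meer,Cheng}.

For a system with two components, Diana and Esposito \cite{DE} defined the mutual entropy-production (MEP) by subtracting the irreversibilities of the two components from that of the pair. For bipartite networks, in which the components never jump together, they found a closed expression for its short-time rate and showed that it is non-negative. A local quantity of the same kind was studied by Lynn \emph{et al.} \cite{Lynn}, who also noted that it can be negative if simultaneous jumps are allowed. At long times, Ref.~\cite{DE} treats certain regimes of time-scale separation, turns to simulation otherwise, and describes the general evaluation as difficult. This leaves open how much the finite-time MEP says about the long-time rate, and whether the closed expressions can be extended to all networks.

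Rold\'an and Parrondo \cite{Roldan} wrote the long-time irreversibility of a hidden Markov process as a difference of two Lyapunov exponents, which they estimated along one long trajectory. Lyapunov exponents of general matrices are hard to approximate \cite{Tsitsiklis}. The closest result to ours is due to Darwin and Kiefer \cite{Darwin}. Given a hidden Markov model and two initial distributions, they proved that it is PSPACE-complete to decide whether the growth rate of the log-likelihood ratio is almost surely $0$, or almost surely $-\infty$. In their problem the two hypotheses can be chosen freely and the model need not be connected. The MEP leaves no such freedom. It concerns one connected network in its steady state, in which every transition can be undone, and the second hypothesis is the time reversal of the first. One could hope that these constraints make the rate converge soon after the network has relaxed.

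In this paper we show that they do not. We construct bipartite networks, with forbidden states and transitions and at most $n$ states per component, which relax in polynomial time. Their MEP per unit time stays near the top of its allowed range for a time doubly exponential in $n$, and then converges to a value near the bottom. We also prove a matching doubly exponential upper bound for all connected networks with two-way transitions and polynomially bounded ratios of rates. To our knowledge neither bound was known, even for the irreversibility of a single component. The idea of testing a source of arbitrary words against a nondeterministic automaton is taken from Ref.~\cite{Darwin}. Our contribution to the construction is to make the two into sheets of one connected network, coupled to a drive whose reversal mimics their exchange.

The paper is organized as follows. Section~\ref{sec:rates} defines the rates and states the two bounds. Section~\ref{sec:delay} contains the construction and section~\ref{sec:upper} the upper bound. In section~\ref{sec:app} we apply the construction to sampled trajectories and to the complexity of evaluating the MEP. Section~\ref{sec:conc} concludes.

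\section{Mutual entropy-production and its rates}\label{sec:rates}

\subsection{Bipartite networks}

Let $Z=(X,Y)$ be a continuous-time Markov process on a finite set $\mathcal{Z}\subseteq\mathcal{X}\times\mathcal{Y}$, which jumps from $z$ to $z'$ at rate $w(z,z')$. Pairs outside $\mathcal{Z}$ never occur. For $n\ge2$ and $0<\kappa\le1$, we call the process an \emph{$(n,\kappa)$-network} if
\begin{itemize}
\item[(i)] $|\mathcal{X}|,|\mathcal{Y}|\le n$, and every transition changes exactly one of $x$ and $y$;
\item[(ii)] the network is connected, and $w(z,z')>0$ implies $w(z',z)>0$;
\item[(iii)] all nonzero rates lie in $[\kappa,1]$.
\end{itemize}
The process is always in its steady state $p(z)$.

The escape rates $R(z)$ are at most $2n$. Hence, from a given state, the probability of performing exactly a prescribed sequence of $l$ allowed jumps during a time $u$ is at least
\begin{equation}\label{eq:path}
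e^{-2nu}(\kappa u)^l/l!\,.
\end{equation}
Stationarity gives $p(z')\ge p(z)\kappa/2n$ for neighboring states, so that
\begin{equation}\label{eq:eta}
\eta\equiv-\ln\min_z p(z)\le 2n^2\ln(2n/\kappa).
\end{equation}

\subsection{Finite-time and long-time rates}

Let $\bX$ be the trajectory of $X$ on $[0,t]$, let $\bX^R$ be its time reversal, and let $\cP$ denote path probability densities. The entropy production of $X$ is
\begin{equation}
\Di S_X(t)\equiv\left\langle\ln\frac{\cP(\bX)}{\cP(\bX^R)}\right\rangle ,
\end{equation}
and that of $Y$ is defined in the same way. For the joint process it equals $\sigma t$, where
\begin{equation}
\sigma=\sum_{z\ne z'}p(z)w(z,z')\ln\frac{p(z)w(z,z')}{p(z')w(z',z)} .
\end{equation}
We study the MEP per unit time,
\begin{equation}
\sigma^M(t)\equiv\sigma-\frac{\Di S_X(t)+\Di S_Y(t)}{t}.
\end{equation}
Its limits $\sigma^M(0)$ and $\sigma^M(\infty)$ are the short-time and long-time rates of Ref.~\cite{DE}, where $\sigma^M(0)\ge0$ is proved. Relative entropy is non-negative and cannot increase under coarse-graining, so $-\sigma\le\sigma^M(t)\le\sigma$.

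To see that the long-time limit exists, split a trajectory of duration $t+t'$ into its two parts $\bX_1$ and $\bX_2$. The Markov property of $Z$ gives $\cP(\bX^R)\le e^{\eta}\,\cP(\bX_1^R)\cP(\bX_2^R)$, and the mutual information between $\bX_1$ and $\bX_2$ is non-negative. Therefore
\begin{equation}
\Di S_X(t+t')\ge\Di S_X(t)+\Di S_X(t')-\eta .
\end{equation}
By Fekete's lemma, $[\Di S_X(t)-\eta]/t$ converges to its supremum. The same holds for $Y$. Thus $\sigma^M(\infty)$ exists, and
\begin{equation}\label{eq:oneside}
\sigma^M(\infty)\le\sigma^M(t)+2\eta/t .
\end{equation}
A large late change of the MEP per unit time can thus only be a decrease. The next two theorems determine how late it can come.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $0<\epsilon<1$ there is an $(n,\kappa)$-network with $\kappa=\epsilon/(100\ln n)$ and $\sigma\ge(\ln2)/18$ such that
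\begin{align}
\sigma^M(t)&\ge(1-\epsilon)\sigma\qquad\text{for all }0<t\le2^{2^{cn}},\\
\sigma^M(\infty)&\le-(1-\epsilon)\sigma .
\end{align}
Its steady state is uniform, and the covariance of any two unit-variance functions of the state at time lag $t$ is at most $e^{-\kappa t/n^4}$.
\end{theorem}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every $(n,\kappa)$-network satisfies
\begin{equation}
\left|\sigma^M(t)-\sigma^M(\infty)\right|\le(2/\kappa)^{C^n}\,t^{-1/6}\qquad\text{for all }t\ge1 .
\end{equation}
\end{theorem}

If $1/\kappa$ is at most polynomial in $n$, Theorem~\ref{th:upper} gives any fixed accuracy after a time $2^{2^{\mathcal{O}(n)}}$. For such rates, only the constant $c$ in the time scale of Theorem~\ref{th:lower} can be improved.

\section{Delayed sign reversal}\label{sec:delay}

In our networks all the dissipation takes place on a ring whose rotation is seen by both components. An observer of one edge of a steadily driven ring recovers its entire entropy production \cite{Harunari,Meer}, so two such observers would give $\sigma^M=-\sigma$. We let the direction of the drive depend on a hidden sign. As long as an observer cannot rule out either sign, a reversed record can be explained cheaply as a forward record with the opposite sign, and little irreversibility is seen. One very rare sequence of jumps rules out the wrong sign forever.

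\subsection{A graph with a hidden sign}

Let $H$ be the graph on seven vertices made of three oriented triangles through a hub $o$:
\begin{equation}
o\to0'\to0''\to o,\qquad o\to1'\to1''\to o,\qquad o\to\omega\to\alpha\to o .
\end{equation}
We call the edge $\omega\to\alpha$ the \emph{gate}, and write $H'$ for $H$ without this edge. Walks may use edges in both directions. A step is \emph{forward} if it follows the orientation. For a binary word $b=b_1\cdots b_k$, let $\gamma_b$ be the forward walk that goes from $\alpha$ to $o$, then around the triangles $b_1,\dots,b_k$, and finally to $\omega$. Every forward walk in $H'$ from $\alpha$ to $\omega$ has this form.

Let $\mathcal{A}$ be a nondeterministic automaton over the alphabet $\{0,1\}$. It is a finite directed graph with $N_{\mathcal{A}}$ transitions, each labeled by a letter, together with sets $I$ and $F$ of initial and final states. It accepts a word if some path from $I$ to $F$ spells that word, and rejects it otherwise. We delete the states that cannot be reached from $I$. Let $\ell$ be the length of the shortest rejected word, with $\ell=\infty$ if there is none.

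We now build an oriented multigraph $G$ with a map $h$ that sends its vertices and edges to those of $H$, preserving incidence and orientation. It consists of two sheets $G^\pm$ and two gate edges.
\begin{itemize}
\item The sheet $G^-$ has two vertices $\hat v$ and $\check v$ over each vertex $v$ of $H$. Over each edge $v\to v'$ of $H'$ it has the three edges $\hat v\to\hat v'$, $\check v\to\check v'$ and $\check v\to\hat v'$.
\item The sheet $G^-$ also contains the states of $\mathcal{A}$, placed over $o$. A transition from $q$ to $q'$ labeled $b$ becomes a path of three edges from $q$ to $q'$ over triangle $b$, with two new inner vertices. We add the edges $\hat\alpha\to q$ for $q\in I$ and $q\to\check\omega$ for $q\in F$.
\item The sheet $G^+$ has one vertex $v^+$ over each vertex $v$ of $H$. Over each edge of $H'$ it has as many parallel edges as $G^-$ has edges there.
\item The gate edges are $\omega^+\to\hat\alpha$ and $\check\omega\to\alpha^+$.
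\end{itemize}
The graph $G$ is connected and has
\begin{equation}
m=50+6N_{\mathcal{A}}+2|I|+2|F|
\end{equation}
edges. Of these, $36+4N_{\mathcal{A}}+2|I|+2|F|\ge2m/3$ have an end over $o$. Vertices and edges of $G^\pm$ are given the sign $s=\pm1$, and gate edges the sign $0$. A \emph{lift} of a walk in $H$ is a walk in $G$ that is mapped onto it by $h$. The sign of the current vertex of a lift changes exactly when the gate is crossed.

We call a walk in $H$ \emph{revealing} if its part between two successive gate crossings is $\gamma_b$, or the reverse of $\gamma_b$, for some rejected word $b$.

\begin{lemma}\label{lem:lift}
All lifts of a revealing walk have the same initial sign. Every other walk has lifts with both initial signs.
\end{lemma}

\pf Cut the walk at its gate crossings into pieces, which are walks in $H'$. The initial sign determines the sheet of every piece. Each piece lifts to $G^+$, where gate edges are available at both $\alpha^+$ and $\omega^+$. A lift of a piece to $G^-$ can be joined to its neighbors if and only if each of its ends that adjoins a gate crossing is $\hat\alpha$ or $\check\omega$.

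If all such ends lie over $\alpha$, we lift the piece to the vertices $\hat v$. If all lie over $\omega$, we lift it to the vertices $\check v$. In the remaining case we may assume, after reversing the piece if necessary, that it runs from $\alpha$ to $\omega$. If it has a backward step, we stay on the vertices $\hat v$ until that step, take an edge $\check v\to\hat v'$ backward, and stay on the vertices $\check v$ afterward.

If it has no backward step, the piece is some $\gamma_b$. The first step of a lift leads from $\hat\alpha$ either to $\hat o$ or into $I$. From $\hat o$, forward steps never leave the vertices $\hat v$. From $I$, they follow transitions of $\mathcal{A}$. A lift ending at $\check\omega$ therefore exists if and only if $b$ is accepted. If $b$ is rejected, the piece must lie in $G^+$, and this fixes the sign along the whole walk. \epf

\subsection{The bipartite network}

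A \emph{flag} is a pair $f=(v,e)$, where $e$ is an edge of $G$ and $v$ is one of its ends. There are $2m$ flags. Over each vertex of $H$, the flags with $s(v)=+1$ and those with $s(v)=-1$ are equally numerous, by the choice of $G^+$ and of the gate edges.

A \emph{walker} is a Markov process on flags with two kinds of jumps. It \emph{steps} to the other end of $e$ at rate $\kappa$, and it \emph{turns} to each other edge at $v$ at rate $\kappa$. Thus its step times form a Poisson process of rate $\kappa$, and between steps its edge is redrawn uniformly at rate $\kappa\deg v$. The walker is irreducible and satisfies detailed balance with respect to the uniform distribution.

The state of the network is $z=(f_1,f_2,\varphi)$. Here $f_j=(v_j,e_j)$ are two independent walkers, and $\varphi\in\{0,\dots,5\}$ is a position on a ring of six sites. We write $x_j=h(v_j)$ and $s_j=s(v_j)$. The ring moves only when $x_1=x_2=o$, with
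\begin{equation}
\varphi\to\varphi+s_1s_2\ \text{ at rate }1,\qquad \varphi\to\varphi-s_1s_2\ \text{ at rate }1/2 .
\end{equation}
The two components are
\begin{equation}
X=\big(x_1,\ e_2,\ \lfloor\varphi/2\rfloor\big),\qquad Y=\big(x_2,\ e_1,\ \lceil\varphi/2\rceil\bmod3\big).
\end{equation}
The pair $(X,Y)$ determines $z$, because the two ends of an edge have different images in $H$. Every step, turn or ring jump changes exactly one component. We therefore have an $(n,\kappa)$-network for any $n\ge21m$ and $\kappa\le1/2$.

At every state the incoming and outgoing rates have the same sum, so $p$ is uniform. It follows that the time-reversed process is the same network with $s_1s_2$ replaced by $-s_1s_2$. If $\delta\varphi=\pm1$ denotes the direction of a ring jump, then
\begin{equation}\label{eq:Sigma}
\Sigma(\bZ)\equiv\ln\frac{\cP(\bZ)}{\cP(\bZ^R)}=\ln2\sum_{\text{ring jumps}}s_1s_2\,\delta\varphi .
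\end{equation}
The fraction $\chi$ of flags over $o$ is at least $1/3$, and so
\begin{equation}\label{eq:sigma}
\sigma=\tfrac12\chi^2\ln2\ge(\ln2)/18>0.038 .
\end{equation}

\subsection{The rates at finite times}

Let $\rho(t)$ be the probability that the walk of $x_1$ during $[0,t]$ is revealing.

\begin{lemma}\label{lem:early}
For all $t>0$ we have $\rho(t)\le\kappa t\,2^{-\ell}$ and
\begin{equation}
\Di S_X(t),\ \Di S_Y(t)\le t\,\big[\kappa(1+\ln2m)+2\rho(t)\big].
\end{equation}
\end{lemma}

\pf If $\ell=\infty$, then $\rho=0$. Otherwise, consider a vertex of $G$ over one of $0',0'',1',1''$. At least a third of its edges are incoming and at least a third are outgoing. The walker leaves it either by the edge of arrival or by a uniformly drawn edge. Hence its walk in $H$ turns back there with conditional probability at least $1/3$. A revealing walk contains a step after which the next $2\ell$ visits to such vertices pass without turning back. The mean number of steps is $\kappa t$, so $\rho(t)\le\kappa t(2/3)^{2\ell}\le\kappa t\,2^{-\ell}$.

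We prove the second bound for $X$. The proof for $Y$ exchanges the walkers. The trajectory $\bX$ is a coarse-graining of the trajectory $\Xi$ of $(x_1,f_2,\varphi)$, so it suffices to bound the irreversibility of $\Xi$. Given the step times of the first walker, let $\nu_\pm$ be the probability that it has initial sign $\pm$ and follows the walk in $H$ recorded in $\Xi$. Let $\mathcal{L}_\pm$ be the density of the ring trajectory given both walkers. This density depends on the first walker only through $x_1$ and the initial sign $\pm$. Time reversal preserves the law of the walkers and exchanges $\mathcal{L}_+$ with $\mathcal{L}_-$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\cP(\Xi)}{\cP(\Xi^R)}=\frac{\nu_+\mathcal{L}_++\nu_-\mathcal{L}_-}{\nu_+\mathcal{L}_-+\nu_-\mathcal{L}_+}.
\end{equation}
The logarithm of this ratio is bounded both by $|\ln(\mathcal{L}_+/\mathcal{L}_-)|$ and by $|\ln(\nu_+/\nu_-)|$.

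If the walk is revealing we use the first bound, which is at most $\ln2$ times the number of ring jumps. Given the walkers, that number has mean at most $3t/2$. Revealing walks thus contribute at most $2t\rho(t)$.

If the walk is not revealing we use the second bound. Let $N$ be the number of steps. If $N=0$, then $\nu_+=\nu_-$, since the flags of both signs are equally numerous. If $N\ge1$, Lemma~\ref{lem:lift} provides a lift of either initial sign. Just before its first step, the walker holds the flag required by this lift with probability $1/2m$. After a wait $u$ at a vertex $v$, it holds any prescribed edge with probability at least $(1-e^{-\kappa u\deg v})/\deg v\ge(1-e^{-\kappa u})/2m$. Denote by $u_i$ the wait that follows step $i$. Since $\nu_\pm\le1$, we obtain
\begin{equation}
|\ln(\nu_+/\nu_-)|\le\sum_{i=1}^{N}\big[\ln2m-\ln(1-e^{-\kappa u_i})\big].
\end{equation}
The variable $e^{-\kappa u_i}$ is uniform on $[0,1]$ and independent of the event $N\ge i$. The right-hand side, which is non-negative, therefore has mean $\kappa t(1+\ln2m)$. \epf

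\subsection{Long-time limit of the rates}

\begin{lemma}\label{lem:late}
If $\mathcal{A}$ rejects some word, then $\sigma^M(\infty)\le-\sigma+14\kappa$.
\end{lemma}

\pf For a rejected word $b$, the walker can cross the gate into $G^+$, follow $\gamma_b$, and cross the gate again. It is a finite irreducible process, so $\rho(t)\to1$.

Suppose that the walk of $x_1$ is revealing. By Lemma~\ref{lem:lift}, $\bX$ then determines $s_1$ at all times. At a ring jump $x_2=o$, so $e_2$ is not a gate edge and $s_2=s(e_2)$. Call a ring jump visible if it changes $X$. The quantity
\begin{equation}
\Phi=2\ln2\sum_{\text{visible ring jumps}}s_1\,s(e_2)\,\delta\varphi
\end{equation}
is then a function of $\bX$. So is the number $N'$ of changes of the pair $(s_1,s(e_2))$. Visible and invisible edges alternate around the ring. Over any time interval, the net displacement of $\varphi$ thus differs by at most one from twice the net number of visible jumps. Applying this between successive changes of $(s_1,s(e_2))$ and using (\ref{eq:Sigma}), we find $|\Sigma-\Phi|\le(1+N')\ln2$. Hence
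\begin{equation}\label{eq:late}
\ln\frac{\cP(\bX)}{\cP(\bX^R)}=-\ln\big\langle e^{-\Sigma}\,\big|\,\bX\big\rangle\ge\Phi-(1+N')\ln2\ge\Sigma-2(1+N')\ln2 .
\end{equation}

The sign $s_1$ changes only at steps, which occur at rate $\kappa$. The sign $s(e_2)$ changes only at turns into or out of one of the four gate flags, which occur at mean rate at most $2\cdot(4/2m)\cdot m\kappa=4\kappa$. Thus $\langle N'\rangle\le5\kappa t$.

The set of trajectories $\bX$ that are not revealing is invariant under time reversal. By the log-sum inequality, its contribution to $\Di S_X$ is non-negative. Its contribution to $\langle\Sigma\rangle=\sigma t$ is at most $t[1-\rho(t)]$, because the mean of $\Sigma$ given the walkers is at most $\frac{t}{2}\ln2$. Averaging (\ref{eq:late}) over the revealing trajectories now gives
\begin{equation}
\Di S_X(t)\ge\sigma t-t[1-\rho(t)]-2(1+5\kappa t)\ln2 .
\end{equation}
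The limit of $\Di S_X(t)/t$ is therefore at least $\sigma-7\kappa$. The same argument applies to $Y$. \epf

Now take $n\ge21m$ and $\kappa\le\epsilon/(100\ln n)$. Since $m\ge50$, we have $\ln n>6$. Lemmas~\ref{lem:early} and \ref{lem:late} give, for every automaton,
\begin{align}
\Di S_X(t)+\Di S_Y(t)&\le2\kappa(3+\ln n)\,t\le0.03\,\epsilon\,t&&\text{if }t\le2^{\ell},\label{eq:A}\\
\sigma^M(\infty)&\le-\sigma+0.03\,\epsilon&&\text{if }\ell<\infty .\label{eq:B}
\end{align}
By (\ref{eq:sigma}), the error $0.03\,\epsilon$ is smaller than $\epsilon\sigma$.

\subsection{Choice of the automaton}\label{sec:lfsr}

Small automata whose shortest rejected word is exponentially long are well known \cite{Ellul}. We give a version based on shift registers. For each $r\ge2$ there is a linear recursion $b_{i+r}=\sum_{j=0}^{r-1}g_jb_{i+j}$ modulo $2$ whose solution starting with $r$ ones has period $2^r-1$. The windows of length $r$ that start at positions $1,\dots,2^r-1$ are then all different \cite{Lidl}. Let $\beta$ be the last of these windows.

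Let $\mathcal{A}$ accept a word if it does not begin with $r$ ones, or violates the recursion somewhere, or does not end with $\beta$. The first test is deterministic. The second guesses a position and keeps track of one parity over $r+1$ letters. The third guesses a mismatch with $\beta$ and counts down to the end of the word. Each test needs $\mathcal{O}(r)$ states and transitions, so $21m\le C_1r$ for an absolute constant $C_1$. The rejected words are the prefixes of the periodic solution that end with $\beta$. Hence $\ell=2^r+r-2\ge2^r$.

Given $n$, we choose $r=\lfloor n/C_1\rfloor$, and we fix $c$ and $n_0$ so that $r-1\ge cn$ for $n\ge n_0$. The two inequalities of Theorem~\ref{th:lower} follow from (\ref{eq:A}) and (\ref{eq:B}).

It remains to bound the correlations. For a function $g$ of the state, apply the Cauchy--Schwarz inequality along a path that joins its extreme values. Since $p$ is uniform and $|\mathcal{Z}|\le n^2$, this gives
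\begin{equation}
\mathrm{Var}\,g\le n^2\sum_{\text{edges }\{z,z'\}}[g(z)-g(z')]^2\le\frac{n^4}{\kappa}\cdot\frac12\sum_{z,z'}p(z)w(z,z')[g(z)-g(z')]^2 .
\end{equation}
By this Poincar\'e inequality, the variance of $\langle g(Z_t)|Z_0\rangle$ decays at rate at least $2\kappa/n^4$. This gives the stated bound on covariances and completes the proof of Theorem~\ref{th:lower}.

\section{Upper bound on the convergence time}\label{sec:upper}

We now consider an arbitrary $(n,\kappa)$-network and prove Theorem~\ref{th:upper}. It suffices to treat $X$. The symbol $\Lambda$ stands for $(2/\kappa)^{C^n}$ with an absolute constant $C$ that may change at each occurrence. By (\ref{eq:path}), any prescribed sequence of $2^{\mathcal{O}(n)}$ allowed jumps is performed in unit time with probability at least $1/\Lambda$.

\subsection{Transfer matrices}

Let $\mathcal{Y}_x=\{y:(x,y)\in\mathcal{Z}\}$, and let $\tilde w$ be either $w$ or its transpose. Suppose that during $[t,t']$ the process $X$ visits $x_0,\dots,x_N$ for durations $u_0,\dots,u_N$. As in Ref.~\cite{Roldan}, we sum over hidden trajectories with a matrix product,
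\begin{equation}
M_{t,t'}=e^{u_0L_{x_0}}J_{x_0x_1}e^{u_1L_{x_1}}\cdots J_{x_{N-1}x_N}e^{u_NL_{x_N}} .
\end{equation}
The matrix $L_x$ is indexed by $\mathcal{Y}_x$. Its off-diagonal entries are the rates $\tilde w$ of the jumps of $Y$, and its diagonal entries are $-R(x,y)$. The matrix $J_{xx'}$ contains the rates $\tilde w$ of the jumps $(x,y)\to(x',y)$.

Let $\|\cdot\|$ denote the sum of all entries. For the two choices of $\tilde w$, the quantity $\ln\|M_{0,t}\|$ lies within $\eta$ of $\ln\cP(\bX)$ and of $\ln\cP(\bX^R)$, respectively. The function $a(t)=\langle\ln\|M_{0,t}\|\rangle$ is subadditive, so $a(t)/t$ converges to its infimum $\lambda$. Theorem~\ref{th:upper} will follow from the bound
\begin{equation}\label{eq:goal}
a(t)-\lambda t\le\Lambda\,t^{5/6}\qquad(t\ge1),
\end{equation}
which we prove for both choices of $\tilde w$ at once.

Estimating row sums gives
\begin{equation}\label{eq:det}
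\|M_{t,t'}\|\le n\,e^{n(t'-t)} .
\end{equation}
For the unit interval $[j-1,j]$, with durations $u_0,\dots,u_N$, we set
\begin{equation}
U_j=2n+n\sum_{i=0}^N\ln\frac{n}{\kappa u_i}.
\end{equation}
The estimate (\ref{eq:path}) holds for $\tilde w$ as well. Together with (\ref{eq:det}), it shows that every nonzero sum of entries of $M_{j-1,j}$ lies in $[e^{-U_j},e^{U_j}]$. The same holds for a product over several unit intervals, with the sum of their $U_j$. Whatever the state at time $j-1$, we also have
\begin{equation}\label{eq:U}
\langle U_j^2\,|\,Z_{j-1}\rangle\le\Lambda .
\end{equation}
Indeed, the jump times of $X$ can be embedded in a Poisson process of rate $n$, and adding points only increases $U_j$. Given $N\ge1$ Poisson points, each gap has density at most $N$, so that $\langle\ln^2u_i\rangle\le2N$, and (\ref{eq:U}) follows. In particular $|\lambda|\le\Lambda$. By Kingman's subadditive ergodic theorem \cite{Kingman}, almost surely
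\begin{equation}\label{eq:kingman}
\lim_{j\to\infty}j^{-1}\ln\|M_{j_0,j}\|=\lambda\qquad\text{for every integer }j_0\ge0 .
\end{equation}

\subsection{Decomposition of the hidden paths}

A \emph{word} $V=x_0x_1\cdots x_N$ is a sequence of successive values of $X$, and its length is $|V|=N$. Let $B(V)$ be the set of pairs $(y,y')$ for which the network has a path from $(x_0,y)$ to $(x_N,y')$ along which $X$ spells $V$. This relation is the support of the corresponding transfer matrix. Joining words at a common letter composes their relations. Because all transitions are two-way, $B(V^R)$ is the transpose of $B(V)$. We fix a value $x_0$ that occurs in $\mathcal{Z}$, and call a word \emph{closed} if it starts and ends there.

We will need the following \emph{shortening argument}. For two sets $S,S'\subseteq\mathcal{Y}_{x_0}$ and a closed word $V$, there is a closed word of length at most $l_0=n4^n$ under which $S$ and $S'$ have the same images as under $B(V)$. To see this, record for each prefix of $V$ its last letter and the two images. If a record is repeated, delete the part of $V$ in between.

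The next lemma is a quantitative form, for two-way networks, of a structure known in symbolic dynamics as transition classes \cite{AQ,AHJ}. A related structure for non-negative matrices appears in Ref.~\cite{Protasov}.

\begin{lemma}\label{lem:lanes}
There are a closed word $W$ with $|W|\le n12^n$ and disjoint nonempty sets $K_1,\dots,K_d\subseteq\mathcal{Y}_{x_0}$, with $d\ge1$, such that
\begin{equation}\label{eq:block}
B(W)=\bigcup_{i=1}^dK_i\times K_i ,
\end{equation}
and such that for every closed word $V$ the relation $\Pi_V=\{(i,j):B(V)\cap(K_i\times K_j)\ne\emptyset\}$ is either empty or a permutation.
\end{lemma}

\pf The word of length zero satisfies (\ref{eq:block}), with the connected components of $\mathcal{Y}_{x_0}$ as blocks. Suppose that $W$ satisfies (\ref{eq:block}) and that some $\Pi=\Pi_V$ is neither empty nor a permutation. Viewed as a square matrix, $\Pi$ then has either an empty row and a nonempty row, or two rows that share a column. Both properties depend only on the images of two blocks. By the shortening argument we may take $|V|\le l_0$.

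The relation $\Pi\Pi^T$ is symmetric and reflexive on the set of nonempty rows. It has $d'$ connected components there, with $1\le d'<d$. Each component has at most $k+1$ elements, where $k=d-d'$, so $(\Pi\Pi^T)^k$ relates all pairs within each component. The word $W'=W(VWV^RW)^k$ therefore satisfies (\ref{eq:block}) with $d'$ blocks. Its length obeys
\begin{equation}
|W'|+l_0\le(2k+1)(|W|+l_0)\le3^k(|W|+l_0).
\end{equation}
We repeat this replacement as long as possible. The successive values of $k$ sum to less than $n$, so the final word has length at most $3^nl_0=n12^n$. \epf

\subsection{Regeneration}

Between occurrences of $W$, the hidden paths run in $d$ lanes that never mix. We use these occurrences to write the weight of each lane as a sum with small fluctuations.

Fix $z_0=(x_0,y_0)$ with $y_0\in K_1$, and a number $0<\theta\le1/2$. For each unit interval $[j-1,j]$, toss an independent coin that succeeds with probability $\theta$. Call the interval a \emph{marker} if its coin succeeds, $X$ spells $W$ during it, and $Z_j=z_0$. Let $T_0<T_1<\cdots$ be the right endpoints of the markers. By the strong Markov property, the segments $(T_{k-1},T_k]$ are independent and identically distributed.

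The state $z_0$ can be reached from any state in fewer than $n^2$ jumps. From $z_0$, one can spell $W$ and return to $z_0$ in at most $n(|W|+1)$ jumps. Hence, whatever the past, the second of the next two intervals is a marker with probability at least $\theta/\Lambda$. Stretches without a marker thus have geometric tails on the scale $\Lambda/\theta$. Let $\Gamma_k$ be the sum of the $U_j$ over segment $k$. Minkowski's inequality and (\ref{eq:U}) give
\begin{equation}\label{eq:Gamma}
\langle\Gamma_k^2\rangle^{1/2}\le\Lambda\sum_{j\ge1}\mathrm{Prob}(T_k-T_{k-1}\ge j)^{1/2}\le\Lambda/\theta .
\end{equation}

Let $E$ be the matrix with entries $1$ on $B(W)$ and $0$ elsewhere. The transfer matrix of marker $k$ lies entrywise between $e^{-U_{T_k}}E$ and $e^{U_{T_k}}E$. Let $A_k=M_{T_{k-1},T_k-1}$ be the matrix between markers $k-1$ and $k$, which is the identity if they are adjacent. The actual trajectory leads from $y_0$ to $K_1$ during this stretch. By Lemma~\ref{lem:lanes}, $A_k$ therefore induces a permutation $\pi_k$ of the blocks. Let $\xi_k(i)$ be the logarithm of the sum of the entries of $A_k$ over $K_i\times K_{\pi_k(i)}$. Then $|\xi_k(i)|\le\Gamma_k$.

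For a starting block $i_0=i$, put $i_l=\pi_l(i_{l-1})$. We have
\begin{equation}
\|EA_1E\cdots A_kE\|=\sum_{i=1}^d|K_i|\,|K_{i_k}|\exp\sum_{l=1}^k\xi_l(i_{l-1}),
\end{equation}
and consequently
\begin{equation}\label{eq:lanes}
\Big|\ln\|M_{T_0-1,T_k}\|-\max_i\sum_{l=1}^k\xi_l(i_{l-1})\Big|\le2\ln n+\sum_{l=0}^kU_{T_l}.
\end{equation}
We define
\begin{equation}
\zeta_l(i)=\xi_l(i)-U_{T_l}-\lambda(T_l-T_{l-1}),\qquad S_k(i)=\sum_{l=1}^k\zeta_l(i_{l-1}).
\end{equation}
By (\ref{eq:Gamma}), the root mean square of $\zeta_l(i)$ is at most $\Lambda/\theta$. Since $T_k/k$ has a finite limit, (\ref{eq:kingman}) and (\ref{eq:lanes}) imply that almost surely
\begin{equation}\label{eq:drift}
\limsup_{k\to\infty}S_k(i)/k\le0\qquad\text{for every }i .
\end{equation}

The sequence $i_k$ is a Markov chain with transition probabilities $P_{ij}=\mathrm{Prob}(\pi_1(i)=j)$. This matrix is doubly stochastic. The chain therefore splits into closed irreducible classes, each with a uniform stationary distribution.

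Suppose that $P_{ij}>0$ with $i\ne j$. Then some closed word $V$ leads from $y_0$ to $K_1$ and from $K_i$ to $K_j$. By the shortening argument we may take $|V|\le l_0$. The next interval can spell $V$, end in $K_1$ and have a failed coin, and the one after it can be a marker. This shows that $P_{ij}\ge\theta/\Lambda$. The mean return time to $i$ equals the size of its class and is at most $n$, so the mean hitting time of $i$ from $j$ is at most $n/P_{ij}$. Adding such bounds along a path, we find that all mean hitting times within a class are at most $\Lambda/\theta$.

Fix a class and a reference element in it, and let $\bar\zeta$ be the average of $\langle\zeta_1(j)\rangle$ over the class. Let $\psi(j)$ be the expected sum of $\zeta_l(i_{l-1})-\bar\zeta$ until the chain started at $j$ hits the reference element. Then $|\psi|\le\Lambda/\theta^2$, and $\psi$ solves the Poisson equation $\psi(j)=\langle\zeta_1(j)-\bar\zeta+\psi(\pi_1(j))\rangle$. Hence
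\begin{equation}
S_k(i)-k\bar\zeta+\psi(i_k)-\psi(i)
\end{equation}
is a martingale whose increments have root mean square at most $\Lambda/\theta^2$. The law of large numbers for martingales and (\ref{eq:drift}) give $\bar\zeta\le0$. Doob's maximal inequality, applied to each of the at most $n$ lanes, now yields
\begin{equation}\label{eq:doob}
\Big\langle\max_i\max_{0\le k\le t}S_k(i)\Big\rangle\le\Lambda\sqrt{t}/\theta^2\qquad(t\ge1).
\end{equation}

Finally, let $T_k$ be the last marker endpoint in $[0,t]$, so that $k\le t$. We split $M_{0,t}$ at the times $T_0-1$ and $T_k$. Using (\ref{eq:det}) for the outer factors and (\ref{eq:lanes}) for the middle one, we obtain
\begin{equation}
\ln\|M_{0,t}\|-\lambda t\le\max_iS_k(i)+2\sum_{l=0}^kU_{T_l}+\Lambda\,(T_0+t-T_k).
\end{equation}
If no marker has ended by time $t$, the left-hand side is at most $\Lambda T_0$. By the geometric tails, these boundary terms have mean at most $\Lambda/\theta$. The sum of the $U_{T_l}$ is at most the sum of $U_j$ over the intervals in $[0,t]$ whose coin succeeds, which has mean at most $\Lambda\theta t$. With (\ref{eq:doob}) we conclude that
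\begin{equation}
a(t)-\lambda t\le\Lambda\left(\sqrt{t}/\theta^2+\theta t\right).
\end{equation}
The choice $\theta=t^{-1/6}/2$ gives (\ref{eq:goal}) and completes the proof of Theorem~\ref{th:upper}.

\subsection{Networks without kinetic constraints}\label{sec:free}

A standard positivity argument shows that the forbidden transitions in Theorem~\ref{th:lower} are necessary. Suppose that each set $\mathcal{Y}_x$ is connected by jumps of $Y$ alone, and that the same holds with the components exchanged. This is the case in the four-state models of Ref.~\cite{DE}.

Let $u$ be the time from $t$ to the next jump of $X$, truncated at $1$. It satisfies $\langle\ln(1/u)\rangle\le1+\ln n$. All entries of $M_{t,t+u}$ are now at least $e^{-2n}(\kappa u/n)^n$. With (\ref{eq:det}), this gives for $t'\ge1$
\begin{equation}
\|M_{0,t+t'}\|\ge e^{-4n}(\kappa u/n)^n\,\|M_{0,t}\|\,\|M_{t,t+t'}\| .
\end{equation}
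Thus $a(t)$ is additive up to $\mathcal{O}(n\ln(2n/\kappa))$. In view of (\ref{eq:eta}), such networks satisfy $|\sigma^M(t)-\sigma^M(\infty)|=\mathcal{O}(n^2\ln(2n/\kappa)/t)$ for $t\ge1$.

\section{Applications}\label{sec:app}

\subsection{Finite time resolution}

Reference~\cite{DE} defines a second family of rates, obtained by recording the process at intervals $\tau$, and points out that they need not agree with the continuous-time ones. Let $D_N$ be the irreversibility of $N$ successive snapshots of $X$, and let $\mathring{S}_{\mathrm{i},X}(\tau)=\lim_{N\to\infty}D_N/N\tau$. The corresponding MEP rate in Ref.~\cite{DE} is
\begin{equation}
\mathring{S}^M_{\mathrm{i}}(\tau)=\sigma-\mathring{S}_{\mathrm{i},X}(\tau)-\mathring{S}_{\mathrm{i},Y}(\tau).
\end{equation}
In our networks the two MEP rates have opposite signs down to a triply exponentially small $\tau$. The reason is that a gate crossing can be missed between two snapshots, which makes the wrong sign possible again.

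\begin{theorem}\label{th:sample}
For fixed $0<\epsilon<1$ and all sufficiently large $n$, the networks constructed for Theorem~\ref{th:lower} satisfy
\begin{equation}
\mathring{S}^M_{\mathrm{i}}(\tau)\ge(1-\epsilon)\sigma\qquad\text{whenever }\exp\big(-2^{2^{cn}}\big)\le\tau\le1,
\end{equation}
although $\sigma^M(\infty)\le-(1-\epsilon)\sigma$.
\end{theorem}

\pf By (\ref{eq:path}), every transition probability of $Z$ over a time $\tau$ is at least $\mu=e^{-2n}(\kappa\tau/n^2)^{n^2}$. Since $p$ is uniform, the probability of two consecutive blocks of snapshots lies between $\mu$ and $n^2$ times the product of their probabilities. Hence $D_{N+N'}\le D_N+D_{N'}+\ln(n^2/\mu)$. The limit $\mathring{S}_{\mathrm{i},X}(\tau)$ therefore exists and is at most $[D_N+\ln(n^2/\mu)]/N\tau$ for every $N$.

Let $t_*=2^{2^r}$, with $r$ as in section~\ref{sec:lfsr}, and take $N=\lfloor t_*/\tau\rfloor+1$. Then $N\tau\ge t_*$, and $D_N\le\Di S_X(t_*)$ because the snapshots are a coarse-graining of the trajectory on $[0,t_*]$. Treating $Y$ in the same way and using (\ref{eq:A}), we find
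\begin{equation}
\mathring{S}_{\mathrm{i},X}(\tau)+\mathring{S}_{\mathrm{i},Y}(\tau)\le0.03\,\epsilon+2\ln(n^2/\mu)/t_* .
\end{equation}
In the stated range $\ln(1/\tau)\le\sqrt{t_*}$, so the last term tends to zero uniformly as $n\to\infty$. Once it is below $0.008\,\epsilon$, the claim follows from (\ref{eq:sigma}). \epf

\subsection{Complexity of the long-time rate}

The short-time MEP rate is a finite sum over transitions \cite{DE} and can be evaluated in polynomial time. No expression with this property exists for the long-time rate of general networks, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{th:pspace}
Fix a rational $0<\epsilon<1$. Given the rates of an $(n,\kappa)$-network, it is PSPACE-hard to distinguish $\sigma^M(\infty)\ge(1-\epsilon)\sigma$ from $\sigma^M(\infty)\le-(1-\epsilon)\sigma$. This holds even if the steady state is uniform, $\sigma\ge(\ln2)/18$, and the nonzero rates take only the values $1$, $1/2$ and $\kappa$, where $1/\kappa$ is an integer of size $\mathcal{O}(\epsilon^{-1}\ln n)$.
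\end{theorem}

\pf It is PSPACE-complete to decide whether a nondeterministic automaton over $\{0,1\}$ accepts every word \cite{Meyer}. Given such an automaton, we build the network of section~\ref{sec:delay} with $n=21m$ and $1/\kappa=\lceil100/\epsilon\rceil\lceil\log_2n\rceil$. This takes polynomial time. If every word is accepted, then $\ell=\infty$ and (\ref{eq:A}) holds for all $t$, so $\sigma^M(\infty)\ge(1-\epsilon)\sigma$. Otherwise (\ref{eq:B}) gives $\sigma^M(\infty)\le-(1-\epsilon)\sigma$. \epf

The estimate $\sigma^M(\infty)\approx0$ always has an error of at most $\sigma$. By Theorem~\ref{th:pspace}, it is PSPACE-hard to guarantee an error of at most $\delta\sigma$ for any fixed $\delta<1$.

\section{Conclusions}\label{sec:conc}

We have determined the worst-case convergence time of the MEP per unit time, at a fixed small accuracy, for connected bipartite networks with two-way transitions and nonzero rates between $1/\mathrm{poly}(n)$ and $1$. It is $2^{2^{\Theta(n)}}$, where $n$ bounds the number of states of each component. Until that time the MEP per unit time can stay near $\sigma$ while its limit is near $-\sigma$. Finite-time values are therefore useful in one direction only. By (\ref{eq:oneside}), a value below $-2\eta/t$ certifies a negative limit, whereas even a nearly maximal value does not certify a positive one. The same construction shows that the closed expressions of Ref.~\cite{DE} have no efficiently computable extension to the long-time rate of all networks, even an approximate one, unless $\mathrm{P}=\mathrm{PSPACE}$.

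These are worst-case statements. Our networks are engineered, and we have not optimized the constants. Section~\ref{sec:free} shows that the delay is absent when each component can reach all its allowed states while the other is frozen. We do not know whether the decision problem of Theorem~\ref{th:pspace} belongs to PSPACE, or how small a network can be and still show a delay of practical importance.

\end{document}
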